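\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\Plog}{P^{\mathit{NP}(\log n)}}
\newcommand{\FPlog}{\mathit{FP}^{\mathit{NP}(\log n)}}
\newcommand{\prob}[1]{\mathcal{#1}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\bx}{\hfill$\Box$}
\newcommand{\topic}[1]{\medskip\noindent{\bf #1}\ \ }

\title{\bf From Oracle Computations to Most Responsible Causes:\\ A Direct Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salimi and Bertossi showed that, for a fixed boolean conjunctive query, the responsibility of a tuple can be computed in $\FPlog$ and most responsible causes can be recognized in $\Plog$, and that for some queries these problems are complete for their classes. We give a short proof in which one construction yields both lower bounds. It lists the runs of an oracle machine and places them side by side in a graph, whose largest independent sets identify the correct run. The only result assumed is the $\NP$-completeness of satisfiability. Hardness holds for a three-atom query with a self-join and without built-ins, even when all tuples are endogenous. For the functional problem it is, as usual, under metric reductions.
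\end{abstract}

\section{Introduction}

A user who is surprised by the answer to a query may want to know which tuples produced it, and which of them mattered most. Meliou, Gatterbauer, Moore and Suciu \cite{MGMS} made these questions precise by adapting to databases the notions of {\em actual cause} \cite{HP} and {\em responsibility} \cite{CH}.

A tuple is an actual cause for a true query if deleting it falsifies the query, possibly after some other tuples have been deleted without doing so. Those other tuples form a {\em contingency set}. The fewer of them are needed, the higher the responsibility of the cause. The {\em most responsible causes} are thus the first ones to show to the user.

Salimi and Bertossi \cite{SB} (see also \cite{BS}) determined the data complexity of this ranking. Their main complexity result \cite[theos.~40 and 41]{SB} has two halves: computing responsibilities is $\FPlog$-complete, and recognizing most responsible causes is $\Plog$-complete. Here membership holds for every boolean conjunctive query, and hardness for a suitable one.

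Their two lower bounds have different sources. The first is transferred from Krentel's theorem on the size of a maximum clique \cite{Krentel}. The second is transferred from consistent query answering under cardinality repairs, which Lopatenko and Bertossi \cite{LB} proved hard. That proof starts, in turn, from the hardness of a divisibility question about clique size, and combines gadgets that each test one value of the independence number of a graph.

A shorter route to the second bound is to quote the theorem of Hemaspaandra, Spakowski and Vogel \cite{HSV} that membership of a vertex in some minimum vertex cover is $\Plog$-complete. The work then lies inside the citation. That theorem is proved by reduction from comparing the vertex cover numbers of two graphs, and the hardness of the comparison rests on a separate characterization of the class \cite{Wagner,SV}.

We start instead from the definition of the two classes. A machine that makes logarithmically many oracle calls has only polynomially many runs, so a reduction can write them all down, together with their outcomes. It remains to make the correct run win an optimization problem, and repeating clauses is enough for that. No other characterization of the classes is needed, and no parity or comparison problem. Our contributions are the following (all in data complexity).

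\medskip\noindent 1. \ We turn an oracle machine and its input into a graph with a distinguished vertex. This vertex is in some minimum vertex cover iff the machine accepts, and in that case the size of the cover reveals all the oracle's answers.

\smallskip\noindent 2. \ From this graph we obtain both completeness results of \cite{SB}, and also their result on computing the highest responsibility \cite[prop.~42]{SB}. The hard query is $\exists x\exists y(S(x)\wedge R(x,y)\wedge S(y))$, and no exogenous tuples are used.

\smallskip\noindent 3. \ We add direct proofs of the accompanying results of \cite{SB} on checking minimal contingency sets and on comparing a responsibility with a bound, including fixed-parameter tractability.

\medskip
The classification is due to \cite{SB}, and the individual devices we use are classical. Singling out the correct oracle answers as a lexicographic maximum, and passing through the number of satisfiable clauses, are ideas of Krentel \cite{Krentel}. The graph of literal occurrences is the complement of Karp's \cite{Karp}. Joins of graphs, and an extra vertex that detects where the optimum lies, are familiar from \cite{HSV,HRS,LB}. Our encoding of graphs as databases is that of \cite{LB,SB} without its padding of the edge relation. What we contribute is the assembly of these devices, with one block for each run, into a single short argument.

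Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:causes} passes from graphs to databases, and Section~\ref{sec:graph} from machines to graphs. Section~\ref{sec:compl} states the complexity results, and Section~\ref{sec:disc} notes some consequences. In Sections~\ref{sec:causes} and \ref{sec:graph} each statement is proved by the text leading up to it. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}

An instance $D$ of a relational schema is a finite set of ground atoms, called tuples. A {\em boolean conjunctive query} (BCQ) is a sentence $\Q\!:\exists\bar x(P_1(\bar s_1)\wedge\cdots\wedge P_d(\bar s_d))$, where the $P_i$ are database predicates (not built-ins) and the $\bar s_i$ consist of variables and constants. A {\em match} of $\Q$ in $D$ is a subset of $D$ obtained by instantiating the variables in these $d$ atoms. So $D\models\Q$ iff there is a match. The query is always fixed, and hence its matches can be listed in polynomial time.

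\topic{Causality and Responsibility.} An instance comes with a partition $D=D^n\cup D^x$ into {\em endogenous} and {\em exogenous} tuples. A {\em contingency set} for $t\in D^n$ is a set $\Gamma\subseteq D^n$ with
\[
D\sm\Gamma\models\Q\qquad\mbox{and}\qquad D\sm(\Gamma\cup\{t\})\not\models\Q .
\]
If there is one, $t$ is an {\em actual cause}, and its {\em responsibility} is $\rho_D(t)=1/(|\Gamma|+1)$ for a smallest such $\Gamma$. Otherwise $\rho_D(t)=0$. We write $\rho^*_D$ for the highest responsibility in $D$, which is $0$ if there are no causes. A tuple $t$ is a {\em most responsible cause} if $\rho_D(t)=\rho^*_D>0$.

\topic{Graphs.} Graphs are finite, undirected and without loops. A {\em vertex cover} (VC) of $G=(V,E)$ is a set of vertices that meets every edge. The complements of the VCs are the {\em independent sets}. The minimum size $\tau(G)$ of a VC and the maximum size $\alpha(G)$ of an independent set therefore add up to $|V|$.

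\topic{Complexity Classes.} The languages in $\Plog$, and the functions in $\FPlog$, are those computed by deterministic polynomial-time machines with $O(\log n)$ calls to an $\NP$ oracle, where $n$ is the input length. Satisfiability of formulas in conjunctive normal form (CNF) is $\NP$-complete \cite{Cook}, so we may assume that every call asks whether a CNF formula is satisfiable. By adding a clock and a counter, we may also assume that the bounds on time and calls hold whatever answers the machine receives.

Hardness for languages is under polynomial-time many-one reductions. For functions it is under {\em metric reductions} \cite{Krentel}: $f$ reduces to $g$ if $f(w)=h_2(w,g(h_1(w)))$ for polynomial-time functions $h_1,h_2$.

\section{Most Responsible Causes From Vertex Covers}\label{sec:causes}

All our lower bounds are for the query
\[
\Q_0\!:\ \exists x\exists y\,(S(x)\wedge R(x,y)\wedge S(y)).
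\]
For a graph $G$, let $D_G$ contain $S(v)$ for each vertex $v$, and $R(u,v)$ for each edge $\{u,v\}$, in one arbitrarily chosen orientation. All tuples are endogenous. If $G$ has no edges, there are no causes and the minimum VC is empty. So suppose that $G$ has an edge.

Let $\Gamma$ be a contingency set for any tuple $t$, and let $C$ be the set of first arguments of the tuples in $\Gamma\cup\{t\}$. Every match $\{S(u),R(u,v),S(v)\}$ meets $\Gamma\cup\{t\}$, so $C$ is a VC, and
\begin{equation}\label{eq:cover}
\tau(G)\ \le\ |C|\ \le\ |\Gamma|+1 .
\end{equation}
Thus no responsibility exceeds $1/\tau(G)$. If $t=S(v)$ attains this value, then (\ref{eq:cover}) holds with equality for a smallest $\Gamma$, and $C$ is a minimum VC containing $v$.

Conversely, let $v$ belong to a minimum VC $C$. Since $C$ is a VC and $C\sm\{v\}$ is not, $\{S(u)\mid u\in C\sm\{v\}\}$ is a contingency set for $S(v)$. So $S(v)$ does attain $1/\tau(G)$. As minimum VCs are non-empty, this value is the highest responsibility. We have proved:

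\begin{lemma}\label{lem:db}
For a graph $G$ and a vertex $v$, the tuple $S(v)$ is a most responsible cause for $\Q_0$ in $D_G$ iff $v$ belongs to some minimum VC of $G$. In that case its responsibility is $1/\tau(G)$.\bx
\end{lemma}

\begin{example}\label{ex:star}
Let $G$ be the star with center $c$ and leaves $a_1,a_2,a_3$. Its only minimum VC is $\{c\}$, and $S(c)$ has responsibility $1$. A contingency set for $S(a_1)$ must spare $S(c)$ and destroy the matches through $a_2$ and $a_3$. So $S(a_1)$ is a cause with responsibility $\frac13$.\footnote{Yet $a_1$ lies in a VC of size $2$. The smallest VC through a prescribed vertex, considered in \cite[lemma~37]{SB}, therefore need not give the responsibility of the corresponding tuple. For this reason we only use globally minimum VCs.}\bx
\end{example}

\section{Vertex Covers From Oracle Computations}\label{sec:graph}

Fix a machine $M$ as in Section~\ref{sec:prel}, and let $w$ be an input. A {\em run} is a complete computation of $M$ on $w$ under some sequence of oracle answers, right or wrong. There are $N\le 2^{O(\log|w|)}$ runs, and they can all be simulated in polynomial time without an oracle. Number them $1,\ldots,N$ in the lexicographic order of their answers, with {\em no} before {\em yes}. Let $r$ be the number of the {\em correct} run, the one whose answers are all right. The construction will not use the value of $r$.

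Let $\varphi_j$ be the conjunction of the formulas answered {\em yes} in run $j$, with their variables renamed apart (an empty conjunction is true). Then $\varphi_r$ is satisfiable. If $j>r$, consider the first call at which runs $j$ and $r$ receive different answers. Both ask about the same formula there. Run $r$ is correctly told {\em no}, and run $j$ is told {\em yes}, so $\varphi_j$ has an unsatisfiable conjunct. This gives Krentel's observation \cite{Krentel}:

\begin{lemma}\label{lem:last}
The number $r$ is the largest $j$ for which $\varphi_j$ is satisfiable.\bx
\end{lemma}

Let $m$ be the largest number of clauses in any $\varphi_j$, and put $K=Nm$. Form a list $\psi_j$ of exactly $K+j$ clauses by taking $N$ copies of each clause of $\varphi_j$, and filling up with copies of the unit clause $z$, for a new variable $z$. Let $s_j$ be the largest number of entries of $\psi_j$ that one assignment satisfies. An assignment that falsifies $\varphi_j$ falsifies at least $N\ge j$ entries. Hence
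\begin{equation}\label{eq:gap}
s_j=K+j\ \mbox{ if $\varphi_j$ is satisfiable,}\qquad s_j\le K\ \mbox{ otherwise.}
\end{equation}

\begin{definition}\label{def:graph}
(a) The graph $H$ has a vertex $(j,i,\ell)$ for each run $j$ and each literal $\ell$ in the $i$-th entry of $\psi_j$. The vertices with first component $j$ form the {\em block} $B_j$. Distinct vertices $(j,i,\ell)$ and $(j',i',\ell')$ are adjacent iff $j\ne j'$, or $i=i'$, or $\ell$ and $\ell'$ are complementary.
\ (b) The graph $G=(V,E)$ is $H$ with one more vertex $v_0$, adjacent to exactly the vertices in the blocks of accepting runs.\bx
\end{definition}

An independent set of $H$ stays within one block $B_j$. There it selects literals from distinct entries of $\psi_j$, no two of them complementary, so some assignment satisfies all these entries. Conversely, given an assignment, one true literal from each satisfied entry yields an independent set. The largest independent subsets of $B_j$ thus have size $s_j$. By Lemma~\ref{lem:last} and (\ref{eq:gap}),
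\begin{equation}\label{eq:alpha}
\alpha(H)=K+r,\ \mbox{ and every maximum independent set of $H$ lies in $B_r$.}
\end{equation}

Suppose run $r$ accepts. An independent set of $G$ that contains $v_0$ avoids $B_r$, so by (\ref{eq:alpha}) it has at most $K+r-1$ other vertices. A maximum independent set of $H$ is therefore also maximum in $G$. Its complement is a minimum VC that contains $v_0$ and has size $|V|-K-r$.

Suppose run $r$ rejects. By (\ref{eq:alpha}), $v_0$ can be added to a maximum independent set of $H$, so $\alpha(G)>\alpha(H)$. Then every maximum independent set of $G$ contains $v_0$, and no minimum VC does. We have proved:

\begin{proposition}\label{pro:graph}
For fixed $M$, the graph $G$ and the number $K$ are computable from $w$ in polynomial time. The vertex $v_0$ belongs to some minimum VC of $G$ iff $M$ accepts $w$. In that case $\tau(G)=|V|-K-r$.\bx
\end{proposition}

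\begin{example}\label{ex:run}
Let $M$ ask whether its input formula is satisfiable, and accept iff the answer is {\em no}. On input $p\wedge\neg p$ we have $N=2$, $K=4$ and $r=1$, with
\[
\psi_1=(z,z,z,z,z),\qquad \psi_2=(p,p,\neg p,\neg p,z,z).
\]
Here $s_1=5$ and $s_2=4$. The graph $G$ has $12$ vertices, and $v_0$ is adjacent to those of $B_1$. The set $B_2\cup\{v_0\}$ is a minimum VC, so $S(v_0)$ is a most responsible cause in $D_G$, with responsibility $\frac17$.\bx
\end{example}

\begin{example} (ex.~\ref{ex:run} cont.)
On input $p\wedge q$ we get $\psi_2=(p,p,q,q,z,z)$, with $s_2=6$ and $r=2$. Now $B_2\cup\{v_0\}$ is independent, and $B_1$ is the only minimum VC. The highest responsibility is $\frac15$, and $S(v_0)$ does not attain it.\bx
\end{example}

\section{Complexity Results}\label{sec:compl}

We first consider the problems involved in ranking causes.

\begin{definition}
For a BCQ $\Q$, and inputs $D=D^n\cup D^x$ and $t\in D^n$: \ (a) The {\em responsibility problem} $\prob{RP}(\Q)$ is to compute $\rho_D(t)$. \ (b) The {\em highest responsibility problem} $\prob{HRP}(\Q)$ is to compute $\rho^*_D$, given $D$ alone. \ (c) The {\em most responsible cause decision problem} $\prob{MRCD}(\Q)$ is to decide whether $\rho_D(t)=\rho^*_D>0$.\bx
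\end{definition}

Their upper bounds come from binary search on the size of a contingency set. For the lower bounds, Lemma~\ref{lem:db} and Proposition~\ref{pro:graph} supply one reduction, $w\mapsto(D_G,S(v_0))$. This yields the main theorem, which comprises \cite[theos.~40, 41 and prop.~42]{SB}.

\begin{theorem}\label{the:main}
(a) For every BCQ $\Q$, the problems $\prob{RP}(\Q)$ and $\prob{HRP}(\Q)$ are in $\FPlog$, and $\prob{MRCD}(\Q)$ is in $\Plog$.
\ (b) $\prob{RP}(\Q_0)$ and $\prob{HRP}(\Q_0)$ are $\FPlog$-complete under metric reductions, and $\prob{MRCD}(\Q_0)$ is $\Plog$-complete under many-one reductions. This holds even for instances with $D^x=\emptyset$.\bx
\end{theorem}

Two more decision problems are studied in \cite[prop.~34 and theo.~35]{SB}.

\begin{definition}
For a BCQ $\Q$, and inputs $D$ and $t\in D^n$: \ (a) $\prob{MCCD}(\Q)$ asks whether a given $\Gamma$ is a contingency set for $t$ that is minimal under inclusion. \ (b) $\prob{RPD}(\Q)$ asks whether $\rho_D(t)>b$, for a given bound $b\in\{0\}\cup\{\frac1k\mid k\in\mathbb N^+\}$.\bx
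\end{definition}

The existence of queries for which the latter is $\NP$-hard goes back to \cite{MGMS}. Here it is the case of a machine with one oracle call.

\begin{proposition}\label{pro:np}
(a) For every BCQ $\Q$, $\prob{MCCD}(\Q)$ is in $\mathit{PTIME}$ and $\prob{RPD}(\Q)$ is in $\NP$. \ (b) $\prob{RPD}(\Q_0)$ is $\NP$-complete.\bx
\end{proposition}

\subsection{Fixed-parameter tractability}

Causes with high responsibility have small contingency sets. These can be found with the textbook search tree for hitting sets of bounded-size sets \cite{FG}, provided that one match is protected from deletion. This gives \cite[theo.~43]{SB}.

\begin{proposition}\label{pro:fpt}
For a fixed BCQ with $d$ atoms, whether $\rho_D(t)>\frac1k$ can be decided in time $d^k$ times a polynomial in the input size. The problem is thus fixed-parameter tractable with parameter $k$.\bx
\end{proposition}

\section{Discussion and Conclusions}\label{sec:disc}

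The two completeness results describe one database in two ways. The highest responsibility tells which run of a machine is correct, and the status of one tuple tells whether that run accepts. We close with three consequences of the proof.

\topic{Other queries.} The proof of Theorem~\ref{the:main}(a) only uses that the query can be evaluated in polynomial time. It therefore covers unions of BCQs, and queries with polynomial-time built-ins. Part (b) also holds for the query used in \cite{SB}, whose edge relation has a third attribute: fill that attribute with a constant.

\topic{Vertex covers.} Proposition~\ref{pro:graph} does not mention databases. By itself it proves the result of \cite{HSV} that membership in a minimum VC is $\Plog$-hard.

\topic{Cardinality repairs.} A cardinality repair of $D_G$ wrt.\ the denial constraint $\neg\Q_0$ is a largest subset that falsifies $\Q_0$. If $\Delta$ is the set it deletes and $t\in\Delta$, then $\Delta\sm\{t\}$ is a contingency set for $t$. Conversely, deleting a cause together with a contingency set falsifies $\Q_0$. So, as observed in \cite{SB}, the most responsible causes are the tuples missing from some cardinality repair. It follows that $S(v_0)$ is in all these repairs iff $M$ rejects. Since $\Plog$ is closed under complement, we recover the hardness of consistent query answering from \cite{LB}, on which the original proof relied.

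\begin{thebibliography}{99}\small

\bibitem{BS} L.~Bertossi and B.~Salimi. From causes for database queries to repairs and model-based diagnosis and back. {\em Theory of Computing Systems}, 61, 2017. arXiv:1507.00257.

\bibitem{CH} H.~Chockler and J.~Y. Halpern. Responsibility and blame: A structural-model approach. {\em Journal of Artificial Intelligence Research}, 22:93--115, 2004.

\bibitem{Cook} S.~A. Cook. The complexity of theorem-proving procedures. In {\em Proc.\ STOC}, 151--158, 1971.

\bibitem{FG} J.~Flum and M.~Grohe. {\em Parameterized Complexity Theory}. Springer, 2006.

\bibitem{HP} J.~Y. Halpern and J.~Pearl. Causes and explanations: A structural-model approach. Part I: Causes. {\em British Journal for the Philosophy of Science}, 56:843--887, 2005.

\bibitem{HRS} E.~Hemaspaandra, J.~Rothe and H.~Spakowski. Recognizing when heuristics can approximate minimum vertex covers is complete for parallel access to NP. {\em RAIRO Theoretical Informatics and Applications}, 40:75--91, 2006.

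\bibitem{HSV} E.~Hemaspaandra, H.~Spakowski and J.~Vogel. The complexity of Kemeny elections. {\em Theoretical Computer Science}, 349:382--391, 2005.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In {\em Complexity of Computer Computations}, 85--103. Plenum, 1972.

\bibitem{Krentel} M.~W. Krentel. The complexity of optimization problems. {\em Journal of Computer and System Sciences}, 36:490--509, 1988.

\bibitem{LB} A.~Lopatenko and L.~Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. In {\em Proc.\ ICDT}, 2007. arXiv:cs/0604002.

\bibitem{MGMS} A.~Meliou, W.~Gatterbauer, K.~F. Moore and D.~Suciu. The complexity of causality and responsibility for query answers and non-answers. {\em Proc.\ VLDB Endowment}, 4:34--45, 2010.

\bibitem{SB} B.~Salimi and L.~Bertossi. From causes for database queries to repairs and model-based diagnosis and back. In {\em Proc.\ ICDT}, 2015. Statement numbers refer to arXiv:1412.4311.

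\bibitem{SV} H.~Spakowski and J.~Vogel. $\Theta_2^p$-completeness: A classical approach for new results. In {\em Proc.\ FSTTCS}, 2000.

\bibitem{Wagner} K.~W. Wagner. More complicated questions about maxima and minima, and some closures of NP. {\em Theoretical Computer Science}, 51:53--80, 1987.

\end{thebibliography}

\appendix
\section{Appendix: Proofs of Results}

\noindent{\bf Proof of Theorem~\ref{the:main}:} \
(a) Consider the questions ``does $t$ have a contingency set of size at most $k$?'' and ``does some endogenous tuple have one?''. Both are in $\NP$: guess the set (and the tuple), and evaluate $\Q$ twice. Binary search over $0\le k\le|D^n|$ finds, for each question, the least $k$ with answer {\em yes}, or that there is none. This takes logarithmically many oracle calls and gives $\rho_D(t)$ and $\rho^*_D$. Testing $\rho_D(t)=\rho^*_D>0$ then decides $\prob{MRCD}(\Q)$.

\smallskip\noindent
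(b) Let $M$ decide a language in $\Plog$. Given $w$, build $G$ as in Definition~\ref{def:graph}, and put $D=D_G$ and $t=S(v_0)$. By Proposition~\ref{pro:graph} and Lemma~\ref{lem:db}, $M$ accepts $w$ iff $t$ is a most responsible cause for $\Q_0$ in $D$. This is a many-one reduction to $\prob{MRCD}(\Q_0)$.

Now let $M$ compute a function $f$ in $\FPlog$. Declare all its runs accepting, and build $D$ and $t$ in the same way. The same two results give
\begin{equation}\label{eq:rho}
\rho_D(t)\ =\ \rho^*_D\ =\ \frac{1}{|V|-K-r}\,.
\end{equation}
Since $|V|$ and $K$ are computable from $w$ in polynomial time, either responsibility value gives $r$. Simulating run $r$ then produces $f(w)$ in polynomial time. This is a metric reduction to each of $\prob{RP}(\Q_0)$ and $\prob{HRP}(\Q_0)$.\bx

\bigskip\noindent{\bf Proof of Proposition~\ref{pro:np}:} \
(a) As $\Q$ is monotone, a set lying between two contingency sets for $t$ is again one. So $\Gamma$ is a minimal contingency set iff it is a contingency set and no $\Gamma\sm\{t'\}$ with $t'\in\Gamma$ is. This can be checked in polynomial time. For $\prob{RPD}(\Q)$, guess a contingency set $\Gamma$ with $1/(|\Gamma|+1)>b$ and verify it.

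\smallskip\noindent
(b) Let $M$ ask whether its input CNF formula is satisfiable, and accept in both runs. The formula is satisfiable iff $r=2$. By (\ref{eq:rho}), this holds iff $\rho_D(t)>\frac1k$, where $k=|V|-K-1\ge\tau(G)\ge1$.\bx

\bigskip\noindent{\bf Proof of Proposition~\ref{pro:fpt}:} \
We need a contingency set of size at most $k-2$, so we reject if $k=1$. A set $\Gamma\subseteq D^n$ is a contingency set for $t$ iff $\Gamma$ is disjoint from some match $W$ and $\Gamma\cup\{t\}$ meets every match.

For each of the polynomially many matches $W$, search as follows, starting from $\Gamma=\emptyset$. If $\Gamma\cup\{t\}$ meets every match, accept. Otherwise, if $|\Gamma|<k-2$, choose a match $W'$ that it misses, and branch on adding to $\Gamma$ one tuple of $(W'\cap D^n)\sm W$. Reject if no branch accepts for any $W$.

An accepted $\Gamma$ is disjoint from $W$, so it is a contingency set of the required size. Conversely, let $\Gamma^*$ be a contingency set of size at most $k-2$, and take a match $W$ disjoint from it. If a set $\Gamma\subseteq\Gamma^*$ is reached and not accepted, then $\Gamma\ne\Gamma^*$, so the search branches. The chosen $W'$ meets $\Gamma^*\sm\Gamma$, so some branch enlarges $\Gamma$ within $\Gamma^*$. Following such branches leads to acceptance. Each search tree has branching at most $d$ and depth at most $\min(k-2,|D|)$, which gives the time bound.\bx

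\end{document}
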